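# Sharp Bounds on the Rounding Bias of Randomized Bilinear Computation for Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Malik and Becker randomize recursive matrix multiplication with signs and permutations. In floating point arithmetic the expected output differs from the true product. We determine the growth exponent of this bias, in the Frobenius norm and in the worst case, for every exact formula with primitive integer input coefficients and dyadic output coefficients. The lower bound is realized by actual round-to-nearest errors. It assumes base blocks of a fixed order of at least 3, and a number of significand bits growing faster than $\log^2 N$ for matrices of order $N$.

For Strassen's algorithm the bias is $N^{0.390\ldots+o(1)}$ times the unit roundoff. At sufficiently high precision, no orthogonal randomization of the blocks with short dyadic coefficients, including Hadamard transforms, gains more than a logarithmic factor. Changing the formula does help: an arbitrarily small increase in the cost exponent reduces the growth of the bias to $O(\log N)$.

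## 1 Introduction

A *bilinear formula* of order $n\ge2$ is a list $f=(U_r,V_r,W_r)_{r=1}^R$ of real $n\times n$ matrices. For a matrix $A$ split into an $n\times n$ grid of square blocks $A_{ij}$, write $U[A]=\sum_{i,j}u_{ij}A_{ij}$. The formula computes

$$f(A,B)=\sum_{r=1}^R W_r\otimes\big(U_r[A]\,V_r[B]\big),$$

and it is *exact* if the result is always $AB$. We call $f$ *admissible* if it is exact, each $U_r$ and $V_r$ has integer entries with greatest common divisor 1, and each $W_r$ has dyadic rational entries. Strassen's formula [2] is an example. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

A triple $g=(M_1,M_2,M_3)$ of orthogonal matrices acts on the terms of a formula by

$$U^g=M_1^\top UM_2,\qquad V^g=M_2^\top VM_3,\qquad W^g=M_1^\top WM_3 .$$

The transformed formula $f^g$ is exact whenever $f$ is. Let $\mathcal G$ be the group of triples of signed permutation matrices, and let $\mathcal H$ be a subgroup.

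The algorithm $\hat G^{(Q)}_{\mathcal H}$ multiplies matrices of order $N=mn^Q$ with $Q$ levels of recursion. Level $q$ uses $f^{g_q}$, where the $g_q$ are independent and uniform in $\mathcal H$. The base blocks, of order $m$, are multiplied by the standard algorithm. For $\mathcal H=\mathcal G$ this is the method of Malik and Becker [1], and we drop the subscript.

We work with the floating point numbers $\mathbb F=\{j2^e: j,e\in\mathbb Z,\ |j|\le 2^p\}$, so there is no overflow or underflow. Every operation is rounded to nearest with ties to even, and $\varepsilon=2^{-p}$. As in [1], sums are evaluated sequentially. The sums $U[A]$ and $V[B]$ run through the block positions in a fixed order.

**Definition 1 (Bias).** The *bias* of a randomized floating point algorithm $\mathcal A$ for matrices of order $N$ is

$$b(\mathcal A)=\sup_{0\ne A,B\in\mathbb F^{N\times N}}\frac{\|\mathbb E[\mathcal A(A,B)]-AB\|}{\|A\|\,\|B\|}.$$

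The bias is the error that remains after averaging arbitrarily many runs. The theory and the experiments in [1] point in different directions about its size.

The upper bound in [1, Proposition 12] contains the factor $\big(R\sum_r\|U_r\|^2\|V_r\|^2\|W_r\|^2\big)^{1/2}$. This is about $14.97$ for Strassen's formula, and it multiplies when levels are composed. In the experiments, however, the mean appears more accurate than the standard algorithm, and it appears to improve with depth. The paper also asks whether Hadamard transforms would do better.

We settle the worst case as follows.

- **The growth rate.** Each admissible formula has an explicit number $\beta\ge1$ such that, for fixed $m\ge3$ and $p/\log^2N\to\infty$,
$$b(\hat G^{(Q)})=N^{\log_n\beta+o(1)}\,\varepsilon$$
(Propositions 4 and 8). The upper bound needs only $p\ge C\log N$. The same is true of the lower bound if we let $m=Q+3$.

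- **Strassen's formula.** Here $\beta=(1+3\sqrt2)/4\approx1.311$, so the exponent is $0.390\ldots$. The worst-case bias therefore grows with depth, but more slowly than the error of order $N\varepsilon$ of the standard algorithm. Using only signs, or only permutations, gives a strictly larger exponent (Example 9).

- **Other randomizations.** If $m\ge3$ and $p\ge C4^Q\log N$, then no orthogonal randomization of Strassen's algorithm that acts on whole base blocks, with $O(\log N)$-bit dyadic coefficients, gains more than a factor $O(\log N)$ (Proposition 10). This covers Hadamard transforms.

- **Two ways to stop the growth.** If only the operand sums are rounded, randomized Strassen has bias at most $(1+\varepsilon)^{2Q}-1$ (Proposition 11). When all operations are rounded, any admissible formula can be modified to have $\beta=1$, at an arbitrarily small increase in the cost exponent (Proposition 12).

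### 1.1 Related work

The closest work is [1]. It extends the permutation scheme of Castrapel and Gustafson [3], and it shows by an example that the bias need not vanish. Its upper bound applies an estimate to each run and then uses Jensen's inequality, so it does not exploit cancellation between runs.

Deterministic error bounds for fast matrix multiplication appear in [4–7]. Dai and Lim [8] bound the error by the *growth factor* $\sum_r\|U_r\|\|V_r\|\|W_r\|$, whose minimum over exact formulas is $n^3$ [10]. Dumas, Pernet and Sedoglavic [9] reduce this factor by changes of basis. Our $\beta$ is $n^{-3}$ times the growth factor of a formula obtained by averaging over $\mathcal G$ and collecting like terms. We show that this quantity also bounds the bias from below.

More recently, Xie et al. optimize an expected-error objective for a single run [11] and compare sign variants of Strassen's formula [12]. Liu [13] proves lower bounds for formulas of fixed size with quantized products and exact linear operations. Stochastic rounding makes matrix products unbiased [14], but it changes the arithmetic. We are not aware of an earlier result that determines the growth of the bias under round to nearest.

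We use several familiar devices:

- a case of Finner's inequality [15];
- rounding a small number by adding and then subtracting a large one, as in [16];
- Kronecker substitution;
- expansion of a function of a sum into threshold functions, as in [17];
- the telescoping sum of multilevel Monte Carlo [18].

## 2 Bias of randomized bilinear computation for matrix multiplication

Section 2.1 defines $\beta$, Section 2.2 proves the upper bound, and Section 2.3 proves the lower bound. Positive constants $c$ and $C$ may change from line to line.

### 2.1 The merged formula

Rounding commutes with negation. Two recursive calls whose operands agree up to sign therefore commit the same error up to sign. This suggests collecting such calls before taking norms.

**Definition 2 (Merged formula).** For a formula $f$ and nonzero matrices $U,V$, let

$$\overline W(U,V)=\mathbb E_{g\in\mathcal H}\sum_{r=1}^R\ \sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'\,\mathbf 1\big[U_r^g=\sigma U,\ V_r^g=\sigma'V\big]\,W_r^g .$$

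Among the pairs with $\overline W(U,V)\neq0$, choose one representative $(U_k,V_k)$, $k\in\mathcal K$, from each class $\{(\pm U,\pm V)\}$. Put $\overline W_k=\overline W(U_k,V_k)$. The *merged formula* is $(U_k,V_k,\overline W_k)_{k\in\mathcal K}$, and

$$\beta_{\mathcal H}=\frac1{n^3}\sum_{k\in\mathcal K}\|U_k\|\,\|V_k\|\,\|\overline W_k\|,\qquad \beta=\beta_{\mathcal G}.$$

If a scalar- or matrix-valued function $h$ is odd in each argument, then by definition

$$\mathbb E\sum_rW_r^g\otimes h(U_r^g,V_r^g)=\sum_k\overline W_k\otimes h(U_k,V_k).\tag{1}$$

Taking $h(U,V)=U[A]V[B]$ shows that merging preserves exactness. An exact formula satisfies $\sum_k\langle U_kV_k,\overline W_k\rangle=n^3$, so $\beta_{\mathcal H}\ge1$.

The uniform distribution on a group is invariant under translation. Hence

$$\overline W(U^g,V^g)=\overline W(U,V)^g\qquad\text{for all }g\in\mathcal H.\tag{2}$$

**Proposition 3.** *Let $\mathcal H=\mathcal G$. For all block matrices $A,B,T$,*

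$$\sum_k\|U_k[A]\|\,\|V_k[B]\|\,\|\overline W_k[T]\|\le\beta\,\|A\|\,\|B\|\,\|T\| .$$

*Proof.* By (2), each $g\in\mathcal G$ permutes the merged terms up to signs. We may therefore replace every term by its image under a uniform $g$ and take expectations.

Fix $k$. The three factors are now nonnegative functions $x(M_1,M_2)$, $y(M_2,M_3)$ and $z(M_1,M_3)$ of independent variables. Applying the Cauchy–Schwarz inequality first in $M_3$ and then in $(M_1,M_2)$ gives

$$\mathbb E[xyz]\le\big(\mathbb E[x^2]\,\mathbb E[y^2]\,\mathbb E[z^2]\big)^{1/2}.$$

The signs make distinct entries of $U_k^g$ uncorrelated. The permutations give each entry the second moment $\|U_k\|^2/n^2$. Thus $\mathbb E[x^2]=\|U_k\|^2\|A\|^2/n^2$, and similarly for $y$ and $z$. Summing over $k$ completes the proof. ∎

### 2.2 An upper bound

**Proposition 4.** *Let $f$ be admissible. There is a constant $C$, depending only on $f$, such that for $m,Q\ge1$ and $p\ge C\log N$,*

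$$b(\hat G^{(Q)})\le\begin{cases}C\,m\,\beta^Q\varepsilon&\text{if }\beta>1,\\ C\,(m+Q)\,\varepsilon&\text{if }\beta=1.\end{cases}$$

*Proof.* Let $b_q=b(\hat G^{(q)})$. Let $e_q\geq b_q$ be the largest error of a single run at depth $q$, relative to $\mu=\|A\|\|B\|$. The usual bound for the standard algorithm [5, Section 3.5] gives $e_0\le2m\varepsilon$.

At depth $q$, a computed operand $\operatorname{fl}(U[A])$ is within $C\varepsilon\|A\|$ of $U[A]$, and likewise for $B$. Each recursive call returns a matrix of norm at most $C(1+e_{q-1})\mu$. The output sums therefore add an error of at most $C\varepsilon(1+e_{q-1})\mu$. It follows that $e_q\le Ce_{q-1}+C\varepsilon$, so our assumption on $p$ gives $e_q\le1$ for all $q\le Q$.

Now fix $A$ and $B$, and define

$$h(U,V)=\mathbb E\Big[\hat G^{(q-1)}\big(\operatorname{fl}(U[A]),\operatorname{fl}(V[B])\big)\Big].$$

This function is odd in each argument, because rounding is odd and the order of summation is fixed. The lower levels are independent of $g_q$. So (1) shows that $\mathbb E[\hat G^{(q)}(A,B)]$ is within $C\varepsilon\mu$ of $\sum_k\overline W_k\otimes h(U_k,V_k)$.

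Write $h(U_k,V_k)=U_k[A]V_k[B]+\Delta_k$. Since $b_{q-1}\le1$,

$$\|\Delta_k\|\le b_{q-1}\|U_k[A]\|\,\|V_k[B]\|+C\varepsilon\mu .$$

The merged formula is exact, so it remains to bound $\sum_k\overline W_k\otimes\Delta_k$. For $\|T\|=1$, Proposition 3 gives

$$\Big\langle\sum_k\overline W_k\otimes\Delta_k,\,T\Big\rangle=\sum_k\big\langle\Delta_k,\overline W_k[T]\big\rangle\le(\beta b_{q-1}+C\varepsilon)\mu .$$

Hence $b_q\le\beta b_{q-1}+C\varepsilon$. Solving this recurrence with $b_0\le 2m\varepsilon$ proves the claim. ∎

### 2.3 A matching lower bound

Proposition 4 treats the errors of different merged terms as if they could all be aligned. Actual rounding errors are determined by the input. There are more terms than input entries, and one input must serve for all runs.

We proceed in two steps. We first make the rounding errors follow the sign of a prescribed bilinear form. We then combine such signs to obtain the alignment. The first step applies to a wider class of algorithms, which we will need again in Section 3.2.

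**Definition 5 (Block algorithm).** A *block algorithm* of order $\nu$ multiplies matrices of order $m\nu$. It draws an exact formula $(U_r,V_r,W_r)_{r=1}^R$ of order $\nu$, independently of the input, and evaluates it in three stages.

1. It forms the $U_r[A]$ and $V_r[B]$ from the $m\times m$ input blocks, using block additions, subtractions, and multiplications by constants in $\mathbb F$.
2. It multiplies each pair by the standard algorithm.
3. It combines the products, using operations of the same kind as in stage 1.

The algorithm has *size* $K\in\mathbb N$ if $m,\nu,R\le2^K$ and the following holds in exact arithmetic. Every block formed in stage 1 or 3 is a linear combination of the blocks entering that stage, with coefficients in $2^{-K}\mathbb Z$ whose absolute values sum to at most $2^K$.

An algorithm of size $K$ also has every larger size. For admissible $f$, unrolling the recursion shows that $\hat G_{\mathcal H}^{(Q)}$ is a block algorithm of order $n^Q$ and size $O(\log N)$. Its terms are Kronecker products of the terms at the $Q$ levels.

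**Proposition 6.** *Let $\mathcal A$ be a block algorithm of order $\nu$ and size $K$, with $m\ge3$. Let*

$$Z(U,V)=\sum_{j=1}^d\langle U,X_j\rangle\langle V,Y_j\rangle,$$

*where $d\le2^K$ and the $X_j,Y_j$ have integer entries of modulus at most $2^K$. There is an absolute constant $C$ for which the following holds. Suppose that either*

*(i) $p\ge CdK$, in which case put $m_*=m$; or*

*(ii) $m\ge d+2$ and $p\ge CK$, in which case put $m_*=1$.*

*Then, with $\operatorname{sgn}0=0$,*

$$\Big\|\mathbb E\sum_r\lambda(U_r,V_r)\operatorname{sgn}Z(U_r,V_r)\,W_r\Big\|\le CK\nu^2\,\frac{b(\mathcal A)}{m_*\varepsilon}+C2^{-K}.\tag{3}$$

*In each case the function $\lambda$ is independent of $Z$, is even in each argument, and satisfies*

$$\tfrac15\|U\|\|V\|\le\lambda(U,V)\le6\|U\|\|V\| .$$

*Proof.* We begin with case (i).

*The inputs.* For matrices $A_t,B_t$ of order $\nu$ and the matrix units $E_{ij}$ of order $m$, let

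$$A=\sum_{t=1}^mA_t\otimes E_{1t},\qquad B=\sum_{t=1}^mB_t\otimes E_{t1}.$$

The block product for a term $(U,V,W)$ then vanishes outside position $(1,1)$. In that position it is the inner product $\sum_t\langle U,A_t\rangle\langle V,B_t\rangle$.

Set $\ell=\lfloor m/3\rfloor$, $J=70K$, $\Lambda=2^{20K}$ and $\tau=2^{-60K}$. Pack the matrices that define $Z$ into

$$X=\sum_j2^{jJ}X_j,\qquad Y=\sum_j2^{-jJ}Y_j .$$

Let $S,S'$ have entries $\pm1$, and let $\theta\in\Theta=\tau\mathbb Z\cap[1/\Lambda,\Lambda)$. Choose

$$(A_t,B_t)=\begin{cases}(3S,\ S')&1\le t\le\ell,\\ \big(\theta\,2^{-\lceil p/2\rceil}X,\ 2^{-\lfloor p/2\rfloor}Y\big)&\ell<t\le2\ell,\\ (-3S,\ S')&2\ell<t\le3\ell,\end{cases}$$

and let any remaining pairs be zero. For large $C$, the middle pairs have entries of modulus at most 1. Hence $\|A\|\|B\|\le8\ell\nu^2$.

Each $A_t$ and $B_t$ is a power of two times an integer matrix with $O(dK)$-bit entries. Stage 1 never mixes different values of $t$. The inputs therefore lie in $\mathbb F$, and stage 1 and all scalar multiplications in stage 2 are exact.

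*The rounding errors.* For a fixed term, the inner product adds $\ell$ copies of $\eta$, then $\ell$ copies of $z$, then $\ell$ copies of $-\eta$, where

$$\eta=3\langle U,S\rangle\langle V,S'\rangle,\qquad z=\theta\varepsilon\langle U,X\rangle\langle V,Y\rangle .$$

The number $z$ lies in $\varepsilon2^{-O(dK)}\mathbb Z$ and has modulus at most $\varepsilon2^{O(dK)}$. If $\eta=0$, the sum is exact. In that case we put $s=0$ and read every expression with a factor $s$ as zero.

Otherwise, $\ell\eta$ is a nonzero multiple of $3\cdot2^{-2K}$ with modulus at most $2^{3K}$. So there is a power of two $s\in[2^{-2K},2^{3K}]$ with

$$s/2+2^{-2K}\le|\ell\eta|\le s-2^{-2K}.$$

The floating point numbers in $[s/2,s]$ are the multiples of $s\varepsilon$. For large $C$, the number $\eta$ is a multiple of $s\varepsilon$, and $\ell(|z|+s\varepsilon)<2^{-2K}$.

The first $\ell$ additions are therefore exact. During the next $\ell$, the modulus of the partial sum stays in $(s/2,s)$, so each addition rounds $z$ to a nearest multiple of $s\varepsilon$. The last $\ell$ are exact, since their results are multiples of $s\varepsilon$ of modulus less than $s$. The computed inner product is

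$$\ell z-\ell s\varepsilon\,\psi\big(z/(s\varepsilon)\big),$$

where $\psi(y)$ is $y$ minus the nearest integer. At a half-integer, $\psi$ stands for some number in $[-\frac12,\frac12]$ that depends on how the ties were broken.

All the computed inner products lie in $\varepsilon2^{-O(dK)}\mathbb Z$ and have modulus at most $\varepsilon2^{O(dK)}$. Stage 3 is therefore exact as well. Every formula that $\mathcal A$ draws is exact, so Definition 1 gives

$$\Big\|\mathbb E\sum_rs_r\,\psi\big(z_r/(s_r\varepsilon)\big)\,W_r\Big\|\le8\nu^2\,b(\mathcal A)/\varepsilon .\tag{4}$$

*Extracting the sign.* Fix a term with $s\ne0$. Expand $\langle U,X\rangle\langle V,Y\rangle=Z^++Z+Z^-$, where $Z^+$ and $Z^-$ collect the positive and the negative powers of $2^J$.

The numbers $\langle U,X_j\rangle$ and $\langle V,Y_j\rangle$ lie in $2^{-K}\mathbb Z$ and have modulus at most $2^{2K}$. Hence $Z^+\in2^{68K}\mathbb Z$ and $|Z^-|\le2^{-64K}$. In particular $\theta Z^+/s$ is an integer, so

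$$\psi\big(z/(s\varepsilon)\big)=\psi(\theta x),\qquad x=(Z+Z^-)/s .$$

If $Z\ne0$, then $x$ has the sign of $Z$ and $2^{-5K-1}\le|x|\le2^{7K+1}$. If $Z=0$, then $|x|\le2^{-62K}$.

Integration by parts gives

$$I:=\int_0^\infty\frac{\psi(y)}y\,dy=\int_0^\infty\frac{\operatorname{dist}(y,\mathbb Z)^2}{2y^2}\,dy>0 .$$

We claim that

$$\sum_{\theta\in\Theta}\frac\tau\theta\,\psi(\theta x)=I\operatorname{sgn}Z+O(2^{-13K}).\tag{5}$$

If $Z=0$, the sum has modulus at most $\Lambda|x|$, which suffices.

If $Z\neq0$, the function $\theta\mapsto\psi(\theta x)/\theta$ has total variation $O(\Lambda^2|x|+\Lambda)$ on $[1/\Lambda,\Lambda]$, however the ties are broken. The sum is therefore within $O(2^{-13K})$ of

$$\int_{1/\Lambda}^{\Lambda}\psi(\theta x)\frac{d\theta}\theta=\operatorname{sgn}(x)\int_{|x|/\Lambda}^{|x|\Lambda}\frac{\psi(y)}y\,dy .$$

The two parts of $I$ omitted here are $O(|x|/\Lambda)$ and $O(1/(|x|\Lambda))$. This proves (5).

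Now combine (4) over $\theta\in\Theta$ with the weights $\tau/\theta$, whose sum is $O(K)$. Since $\sum_rs_r\|W_r\|\le2^{6K}$, the error term in (5) contributes $O(2^{-7K})$.

Finally, average over independent uniform sign matrices $S,S'$ and divide by $m$. This gives (3) with $\lambda=\mathbb E_{S,S'}[s]/m$. The second and fourth moments of a Rademacher sum give

$$\|U\|/\sqrt3\le\mathbb E|\langle U,S\rangle|\le\|U\|.\tag{6}$$

Together with $|\ell\eta|\le s\le2|\ell\eta|$ and $m/5\le\ell\le m/3$, this yields the bounds on $\lambda$.

*Case (ii).* No packing is needed. For $t\le d$, take

$$(A_t,B_t)=\big(\theta\,2^{-\lceil p/2\rceil}X_t,\ 2^{-\lfloor p/2\rfloor}Y_t\big).$$

Follow these with $(3S,S')$ and $(-3S,S')$, and set the remaining pairs to zero.

For $p\ge CK$ we have $\|A\|\|B\|\le8\nu^2$, and the first $d$ terms sum exactly to $z=\theta\varepsilon Z$. The argument above applies with $\ell=1$, $Z^\pm=0$, and $O(K)$ in place of $O(dK)$. We take $\lambda=\mathbb E_{S,S'}[s]$. ∎

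The next result writes an arbitrary sign pattern as a mixture of phases. Phases are convenient because their arguments add across levels.

**Proposition 7.** *Let $(U_k,V_k)$ be finitely many pairs of nonzero square matrices of the same order, with distinct pairs of spans $(\mathbb RU_k,\mathbb RV_k)$. For a quadruple of matrices $\omega=(X,Y,X',Y')$, put*

$$\pi_k=\langle U_k,X\rangle\langle V_k,Y\rangle,\qquad t_k=\langle U_k,X'\rangle\langle V_k,Y'\rangle/\pi_k .$$

*For any numbers $\phi_k\in[-1,1]$, there is a finitely supported random quadruple of integer matrices, with all $\pi_k\ne0$, such that for every $k$*

$$\phi_k=2\,\mathbb E_\omega\big[\operatorname{sgn}(\pi_k)\,e^{\mathrm it_k}\big].$$

*Proof.* The rational function $\langle U,X'\rangle/\langle U,X\rangle$ depends only on the span of $U$. Different spans give different polar hyperplanes, and hence linearly independent functions. The same holds for $V$, in separate variables. The $t_k$ are therefore linearly independent rational functions of $\omega$.

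Outside a countable union of hypersurfaces, the values $t_k$ are thus defined and linearly independent over $\mathbb Q$. Fix such a real $\omega$, and scale $X'$ by a real parameter. By Kronecker's theorem [19, Chapter 23], the resulting vectors

$$v(\omega)=\big(\operatorname{sgn}(\pi_k)e^{\mathrm it_k}\big)_k$$

are dense in the torus. By continuity, rational quadruples also give a dense set. So do integer quadruples, since clearing denominators does not change $v(\omega)$.

The convex hull of these vectors is dense in the closed unit polydisc, so it contains the open polydisc. In particular, it contains $(\phi_k/2)_k$. ∎

**Proposition 8.** *Let $f$ be admissible, let $\mathcal H$ be a subgroup of $\mathcal G$, and let $0<\delta<1$. There are constants $c,C>0$, depending only on $f$, $\mathcal H$ and $\delta$, such that the following hold for all $Q\ge1$.*

*(i) If $m\ge3$ and $p\ge C\log^2N$, then $b(\hat G_{\mathcal H}^{(Q)})\ge c\,m\,(\beta_{\mathcal H}-\delta)^Q\varepsilon/\log N$.*

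*(ii) If $m\ge Q+3$ and $p\ge C\log N$, then $b(\hat G_{\mathcal H}^{(Q)})\ge c\,(\beta_{\mathcal H}-\delta)^Q\varepsilon/\log N$.*

*Proof.* Choose $L$ such that $12^{-1/(2L)}\beta_{\mathcal H}>\beta_{\mathcal H}-\delta$. For $k\in\mathcal K^l$, let $(U_k,V_k,\overline W_k)$ be the Kronecker product of the corresponding $l$ merged terms.

Primitive integer matrices are proportional only if they agree up to sign. Nonzero Kronecker products are proportional only if their factors are. Hence the pairs indexed by $\mathcal K^l$ have distinct pairs of spans.

By (6), for each $l\le L$ there is a matrix $T_l$ with entries $\pm1$ such that

$$\sum_{k\in\mathcal K^l}\|U_k\|\|V_k\|\,|\langle\overline W_k,T_l\rangle|\ge(n^3\beta_{\mathcal H})^l/\sqrt3 .$$

Apply Proposition 7 to the signs $\operatorname{sgn}\langle\overline W_k,T_l\rangle$, for each $l\le L$. The finitely many quadruples that arise are independent of $Q$. Let $a$ be a common denominator of all the resulting numbers $t_k$.

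Split the $Q$ levels into $D=\lceil Q/L\rceil$ consecutive groups of lengths $l_i\le L$. Put $T=T_{l_1}\otimes\dots\otimes T_{l_D}$ and $\nu=n^Q$. Then $\|T\|=\nu$ and

$$\sum_{k\in\mathcal K^Q}\|U_k\|\|V_k\|\,|\langle\overline W_k,T\rangle|\ge\nu^3\beta_{\mathcal H}^Q\,3^{-D/2}.\tag{7}$$

Draw the quadruples $(X_i,Y_i,X_i',Y_i')$ for the groups independently. For $k=(k_1,\dots,k_D)$, we get

$$\operatorname{sgn}\langle\overline W_k,T\rangle=2^D\,\mathbb E\big[\operatorname{sgn}(\pi)e^{\mathrm it}\big],\qquad \pi=\prod_i\pi_{k_i},\qquad t=\sum_it_{k_i}.$$

The number $at$ is an integer of modulus at most $CQ$. Therefore

$$\operatorname{sgn}(\pi)e^{\mathrm it}=\frac12\sum_{|j|\le CQ}e^{\mathrm ij/a}\big(\operatorname{sgn}Z_{2j-1}-\operatorname{sgn}Z_{2j+1}\big),\qquad Z_\xi=\pi\,(2at-\xi).$$

Now $\pi=\langle U_k,\bigotimes_iX_i\rangle\langle V_k,\bigotimes_iY_i\rangle$. The product $\pi t_{k_i}$ is the same expression with $X_i,Y_i$ replaced by $X_i',Y_i'$. Each $Z_\xi$ is thus the value at $(U_k,V_k)$ of a form as in Proposition 6. The form does not depend on $k$, has $d=D+1\le Q+1$, and has integer entries of modulus at most $C^Q$.

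Apply Proposition 6 with $K=\lceil C_1\log N\rceil$ for a large constant $C_1$. Our assumptions (i) and (ii) imply its assumptions (i) and (ii), respectively.

The function $\lambda\operatorname{sgn}Z_\xi$ is odd in each argument. Using (1) at each level therefore turns the left side of (3) into

$$\Big\|\sum_{k\in\mathcal K^Q}\lambda(U_k,V_k)\operatorname{sgn}Z_\xi(U_k,V_k)\,\overline W_k\Big\|.$$

Combine these inequalities with the coefficients found above, whose absolute values total at most $CQ2^D$. Then take the inner product with $T$. Writing $b=b(\hat G_{\mathcal H}^{(Q)})$, we obtain

$$\sum_{k\in\mathcal K^Q}\lambda(U_k,V_k)\,|\langle\overline W_k,T\rangle|\le CQ2^D\nu\Big(K\nu^2\frac b{m_*\varepsilon}+2^{-K}\Big).$$

By (7), the lower bound on $\lambda$, and the choice of $L$,

$$K\frac b{m_*\varepsilon}+2^{-K}\ge\frac{c\,\beta_{\mathcal H}^Q\,12^{-D/2}}Q\ge c\,(\beta_{\mathcal H}-\delta)^Q .$$

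For large $C_1$, the term $2^{-K}$ is at most half of the right side. The result follows. ∎

Since $\delta$ is arbitrary, Propositions 4 and 8 give the exponent stated in Section 1.

## 3 Examples

### 3.1 Strassen's algorithm

**Example 9.** Strassen's formula has the following terms.

| $r$ | $U_r$ | $V_r$ | $W_r$ |
|---|---|---|---|
| 1 | $E_{11}+E_{22}$ | $E_{11}+E_{22}$ | $E_{11}+E_{22}$ |
| 2 | $E_{21}+E_{22}$ | $E_{11}$ | $E_{21}-E_{22}$ |
| 3 | $E_{11}$ | $E_{12}-E_{22}$ | $E_{12}+E_{22}$ |
| 4 | $E_{22}$ | $E_{21}-E_{11}$ | $E_{11}+E_{21}$ |
| 5 | $E_{11}+E_{12}$ | $E_{22}$ | $E_{12}-E_{11}$ |
| 6 | $E_{21}-E_{11}$ | $E_{11}+E_{12}$ | $E_{22}$ |
| 7 | $E_{12}-E_{22}$ | $E_{21}+E_{22}$ | $E_{11}$ |

In term 1 we have $W_r=U_rV_r$.

In each of terms 2–5, one sign change in $M_1$ or $M_3$ fixes $U_r$ and $V_r$ and negates the entry of $W_r$ outside the support of $U_rV_r$. When $\mathcal H$ contains the sign changes, we may therefore replace $W_r$ by $U_rV_r$ before merging.

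In terms 6 and 7, a transposition in $M_1$ or $M_3$ fixes $U_r$ and $V_r$ up to sign and moves the single entry of $W_r$. When $\mathcal H$ contains the permutations, we may replace $W_r$ by $U_rV_r/4$.

After these replacements, terms that are merged have the same output matrix once their signs are matched. No further cancellation occurs, and the contributions to $8\beta_{\mathcal H}$ are as follows.

| Randomization | Term 1 | Terms 2–5 | Terms 6, 7 | $\beta_{\mathcal H}$ | $\log_2\beta_{\mathcal H}$ |
|---|---|---|---|---|---|
| None | $2\sqrt2$ | $8$ | $4$ | $(6+\sqrt2)/4$ | 0.890 |
| Permutations | $2\sqrt2$ | $8$ | $2$ | $(5+\sqrt2)/4$ | 0.681 |
| Signs | $2\sqrt2$ | $4\sqrt2$ | $4$ | $(2+3\sqrt2)/4$ | 0.642 |
| Both | $2\sqrt2$ | $4\sqrt2$ | $2$ | $(1+3\sqrt2)/4$ | 0.390 |

By Proposition 8, each entry in the last column is a lower bound on the exponent of the bias. By Proposition 4, the last one is also an upper bound. In the regime of these propositions, the full scheme of [1] is thus better by a power of $N$ than either of its ingredients alone.

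### 3.2 Other orthogonal randomizations

For Strassen's formula, the lower bound does not depend on how the orthogonal transformations are distributed.

**Proposition 10.** *Let $\beta=(1+3\sqrt2)/4$. Let $\mathcal A$ be a block algorithm of order $\nu=2^Q$ and size $K$, with $Q\geq1$ and $m\ge3$. Suppose that every formula it draws arises from the $Q$-level Strassen formula by transforming each term with a triple of orthogonal matrices. There are absolute constants $c,C>0$ such that $p\ge C4^QK$ implies*

$$b(\mathcal A)\ge c\,m\,\beta^Q\varepsilon/K .$$

*Proof.* Define

$$\rho(U,V,W)=\|U\|\,\|V\|\,\frac{\langle UV,W\rangle}{\|UV\|}.$$

This quantity is invariant under orthogonal triples and multiplicative under Kronecker products. On the seven terms in Example 9 it takes the values $2\sqrt2,\sqrt2,\sqrt2,\sqrt2,\sqrt2,1,1$. In every formula that $\mathcal A$ draws, $\rho$ is therefore positive on all terms and sums to $\nu^3\beta^Q$. In the same way,

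$$\sum_r\|U_r\|\|V_r\|\|W_r\|=(12+2\sqrt2)^Q\le\nu^4 .$$

Let $T$ be uniform on the unit sphere of $\mathbb R^{\nu\times\nu}$. By rotation invariance,

$$\mathbb E_T\big[\operatorname{sgn}\langle UV,T\rangle\,\langle W,T\rangle\big]=\alpha\,\frac{\langle UV,W\rangle}{\|UV\|},\qquad \alpha=\mathbb E|T_{11}|\ge\frac1{\sqrt3\,\nu}.$$

The bound on $\alpha$ follows from $\mathbb E[T_{11}^2]=\nu^{-2}$ and $\mathbb E[T_{11}^4]\le3\nu^{-4}$.

Put $K'=C_1K$ for a large integer $C_1$. Let $\tilde T$ be obtained by rounding the entries of $2^{K'}T$ to integers. The form

$$Z(U,V)=\langle UV,\tilde T\rangle=\sum_{i,l}\langle U,E_{il}\rangle\langle V,E_{li}\tilde T\rangle$$

satisfies assumption (i) of Proposition 6, with $d=\nu^2$ and size $K'$.

Its sign can differ from that of $\langle UV,T\rangle$ only if $|\langle UV,T\rangle|\le\nu2^{-K'}\|UV\|$. This has probability $O(\nu^22^{-K'})$, because a coordinate of $T$ has density $O(\nu)$.

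Take the inner product of the matrix in (3) with $T$, and average over $T$. Both bounds on $\lambda$, together with the positivity of $\rho$, give

$$\frac{\nu^2\beta^Q}{5\sqrt3}\le CK'\nu^2\,\frac{b(\mathcal A)}{m\varepsilon}+C\nu^62^{-K'}.$$

Since $\nu\le2^K$, the last term is at most half of the left side for large $C_1$. ∎

For even $Q$, the normalized Hadamard matrix of order $2^Q$ is dyadic. Applying a bounded number of rounds of Hadamard transforms, signs and permutations to the blocks then gives an algorithm of size $O(\log N)$. So does drawing fresh signed permutations in every recursive call.

At the stated precision, Propositions 4 and 10 show that none of these reduces the bias of $\hat G^{(Q)}$ by more than a factor $O(\log N)$. For the worst-case bias and for transforms acting on whole blocks, this answers the question in [1] in the negative.

### 3.3 Rounding only the operands

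The errors in Proposition 6 depend jointly on both operands. For Strassen's formula this is unavoidable: errors that affect each operand separately are not amplified in the mean.

**Proposition 11.** *Run $\hat G^{(Q)}$ with Strassen's formula. Suppose that the operand sums are rounded, while the base products and output sums are exact. Then the expected output is an average of $4^Q$ exact products $A'B'$, each satisfying*

$$\|A'-A\|\le\zeta_Q\|A\|,\qquad\|B'-B\|\le\zeta_Q\|B\|,\qquad \zeta_Q=(1+\varepsilon)^Q-1 .$$

*In particular, the bias is at most $(1+\varepsilon)^{2Q}-1$.*

*Proof.* Consider four orthogonal bases of $\mathbb R^{2\times2}$:

$$\mathcal B_0=\{E_{ij}\},\qquad\mathcal B_1=\{E_{11}\pm E_{22},\ E_{12}\pm E_{21}\},$$

$$\mathcal B_2=\{E_{i1}\pm E_{i2}\},\qquad\mathcal B_3=\{E_{1j}\pm E_{2j}\}.$$

Up to signs, the orbits under $\mathcal G$ of the operand pairs in Example 9 are:

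- term 1: all 16 pairs in $\mathcal B_1\times\mathcal B_1$;
- terms 2 and 5: all 16 pairs in $\mathcal B_2\times\mathcal B_0$;
- terms 3 and 4: all 16 pairs in $\mathcal B_0\times\mathcal B_3$;
- terms 6 and 7: the 8 pairs in $\mathcal B_3\times\mathcal B_2$ with $UV\ne0$.

With the replacements from Example 9, all four families satisfy

$$\overline W(U,V)=\frac{UV}{4\|U\|^2\|V\|^2}.\tag{8}$$

This expression also correctly gives zero for the remaining pairs in $\mathcal B_3\times\mathcal B_2$.

We prove by induction that the expected output at depth $q$ is $4^{-q}\sum_j\Phi_j(A)\Psi_j(B)$, for maps $\Phi_j,\Psi_j$ that change their argument by a relative amount of at most $\zeta_q$. This is trivial for $q=0$.

By (1) and (8), the expected output at depth $q+1$ is the average, over $j$ and the four families $\mathcal B\times\mathcal B'$, of

$$\Big(\sum_{U\in\mathcal B}\frac U{\|U\|^2}\otimes\Phi_j\big(\operatorname{fl}(U[A])\big)\Big)\Big(\sum_{V\in\mathcal B'}\frac V{\|V\|^2}\otimes\Psi_j\big(\operatorname{fl}(V[B])\big)\Big).$$

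Each $U[A]$ takes at most one addition. Hence $\Phi_j(\operatorname{fl}(U[A]))$ is within $\zeta_{q+1}\|U[A]\|$ of $U[A]$. Since $\mathcal B$ is an orthogonal basis, the first factor is within $\zeta_{q+1}\|A\|$ of $A$. The second factor is treated in the same way. ∎

### 3.4 Fast formulas with $\beta=1$

It is natural to ask whether every fast formula has $\beta>1$. The next construction shows that this is not so.

**Proposition 12.** *Let $f$ be admissible, of order $n$ and with $R$ terms. For every $L\ge1$, there is an admissible formula $f'$ of order $n^L$ with at most $n^3R^L$ terms and $\beta=1$.*

*For fixed $L$ and $m$, the randomized recursion based on $f'$ uses $O(N^{\log_nR+3/L})$ operations. Its bias is $O(\varepsilon\log N)$ whenever $p\ge C\log N$, with constants depending on $f$, $L$ and $m$.*

*Proof.* For $0\le j\le L$, let $f_j$ be the $j$-level formula built from $f$, padded with zeros to order $n^L$. It multiplies the leading submatrices of order $n^j$. In particular, $f_0$ is the single term $(E_{11},E_{11},E_{11})$.

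A product of order $n^{j+1}$ is a sum of $n^3$ block products of order $n^j$. Hence there is a set $\mathcal S_j$ of $n^3$ triples of permutation matrices such that $\sum_{g\in\mathcal S_j}f_j^g$ computes the same map as $f_{j+1}$. Here a sum of formulas means concatenation of their lists, and a scalar multiplies the output matrices. Define

$$f'=n^{3L}f_0+\sum_{j=0}^{L-1}n^{3(L-1-j)}\Big(\sum_{g\in\mathcal S_j}f_j^g-n^3f_j\Big).$$

As a bilinear map, the sum telescopes to $f_L$, so $f'$ is exact. Its coefficients satisfy the conditions for admissibility. Since $R\ge n^2\ge4$, the number of terms is

$$1+(n^3+1)\sum_{j<L}R^j\le n^3R^L .$$

Now merge over the full group for order $n^L$. The function $\overline W$ is additive under concatenation, and it is the same for $f_j^g$ as for $f_j$. Every bracket therefore merges to zero.

The remaining term $n^{3L}f_0$ merges to the standard formula $(E_{il},E_{lj},E_{ij})_{i,l,j}$, for which $\beta=1$. The operation count follows from the usual recurrence, and the bound on the bias follows from Proposition 4. ∎

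Starting from Strassen's formula, we obtain logarithmic bias at every cost exponent above $\log_27$. The statement concerns only the mean. The large weights in $f'$ may make individual runs much less accurate.

## 4 Conclusion

For admissible formulas, and under the stated assumptions on precision and block size, the growth factor of the merged formula determines the exponent of the worst-case bias. For Strassen's formula at high precision, the inexpensive scheme of [1] is already optimal, up to a logarithmic factor, among the orthogonal randomizations in Proposition 10. Further gains can come from more accurate products and output sums, or from a different formula.

Our lower bounds are asymptotic and have large constants. They do not conflict with the improvement with depth observed in [1] on random inputs.

The merged formula suggests a heuristic explanation for that observation. If the errors of distinct merged base products behaved independently, they would add in squares. By (8), Strassen's formula has

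$$n^{-3}\sum_k\|U_k\|^2\|V_k\|^2\|\overline W_k\|^2=\frac14 .$$

For fixed $m$, this part of the relative error of the mean would then halve with each level. We have not proved this for round to nearest.

Other cases that remain open are base blocks of order 1 or 2, formulas that are only approximately correct, and randomizations that also mix the indices inside the base blocks.
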